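# Nearly Tight Sample Sizes for PAC Finite-Time Safety via Sample-Average Barrier Functions with Linear Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. disturbance samples are needed before a stochastic barrier function, whose expectation condition is checked only on those samples, can be trusted for $k$ steps. The dynamics are known and continuous. The barrier function is linear in $m$ continuous features, and $B\ge4$ bounds the product of the parameter and feature norms. For a fixed initial state and fixed accuracy and confidence, the worst-case sample size that makes every feasible certificate correct is of order
$$\min\{k^2,\ Bk^{3/2},\ k\sqrt m,\ k(B^2m)^{1/3}\},$$
up to a logarithmic factor in the two terms containing $m$. In particular, for fixed $B$ and unrestricted $m$, the exact exponent of the horizon is $3/2$. The upper bounds use a restart argument based on a Gaussian side channel. The lower bounds use explicit cubic systems whose dimension grows with $m$. They apply to the sample-average barrier program, not to every certification procedure.

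## 1 Introduction

A stochastic barrier function (SBF) bounds the probability of leaving a safe set through a one-step inequality on expectations. When the disturbance distribution is unknown, one can replace the expectation by an average over $M$ samples and tighten the inequality by a margin $\tau$. For linear templates the resulting program is convex, and its number of constraints does not grow with $M$.

Wu, Wagner, Ong and Xue [1] analyse this program through Rademacher complexity. They obtain a one-step probably approximately correct (PAC) guarantee at each fixed state, with a margin of at least $2B/\sqrt M$, and leave the multi-step case for nonlinear systems open. Over $k$ steps the margin is paid $k$ times, so carrying it over would take order $B^2k^2$ samples.

We determine how far this can be improved. Put
$$\Gamma(k,m,B)=\min\{k^2,\ Bk^{3/2},\ k\sqrt m,\ k(B^2m)^{1/3}\}.$$
For linear templates with continuous features, our contributions are as follows.

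1. **Multi-step guarantees.** At a fixed initial state, accuracy and confidence, order $\Gamma(k,m\ln(Bk),B)$ samples make every feasible certificate correct for $k$ steps (Theorem 1 and Corollary 1, for $B\ge4$). No Lipschitz or stability assumption is used.

2. **Matching lower bounds.** For $B\ge4$, with at most a small constant times $\Gamma(k,m,B)$ samples, the program can certify a risk of $1\%$, plus the margin term $k\tau$, when the true risk is at least $99\%$ (Theorem 2).

3. **The optimal margin.** For unrestricted $m$, fixed confidence, $B\ge4$ and $(B^2M)^{1/3}\le k\le(M/B)^{2/3}$, the least valid margin is of order $(B/M)^{2/3}$ (Theorem 3).

For comparison, we show that a guarantee at all states simultaneously takes about $km$ samples when $B$ is at least a large constant (Proposition 1). Thus the $\sqrt m$ rate is specific to the state-pointwise guarantee.

### Related Work

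The finite-time bound for a known distribution is due to Kushner [2]. Salamati et al. [3] use sample averages for systems with unknown dynamics, given Lipschitz constants. Mathiesen et al. [4, 5] impose a constraint for each sample and use scenario optimization. The same is done in the robust part of [1] and in its infinite-time sequel [6]. The closest result to ours is Theorem 3 of [1]. Remark 4 there extends it to several steps for piecewise affine systems, keeping the one-step margin.

The term $k^2$ in $\Gamma$ reflects the classical birthday bound for sampling with and without replacement [7]. To our knowledge, the other three terms and the margin $(B/M)^{2/3}$ are new, as both upper and lower bounds.

Several tools are borrowed. Conditioning on a bad event and applying relative-entropy inequalities follows Csiszár [8] and Marton [9]. Measuring overfitting by mutual information follows Russo and Zou [10]. We use the I-MMSE identity [11] in the manner of the measure decompositions of Eldan [12] and of El Alaoui and Montanari [13]. A square root of the dimension also appears in sample amplification [14] and data-dependent probability estimation [15]. There the dimension belongs to the distribution, whereas here it belongs to the template and the distribution is arbitrary. Our hard system is a collision tester, as in [16], with a fading memory.

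**Organization.** Section 2 states the problem and Section 3 the results. Section 4 constructs the hard systems, and Section 5 concludes. Appendix A contains the proofs.

**Notation.** Norms are Euclidean, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats.

## 2 Preliminaries

**System model.** Consider
$$x(j+1)=f(x(j),d(j)),\qquad j\in\mathbb N, \tag{1}$$
where $f$ is known and continuous. The disturbances are i.i.d. with an unknown law $\mathrm P$ on a compact set $\mathbb D$. The safe set $\mathbb X\subset\mathbb R^n$ is compact, and $\widehat{\mathbb X}$ is a compact set containing $\mathbb X\cup f(\mathbb X\times\mathbb D)$. The *risk* $r_k(x)$ is the probability that the trajectory from $x\in\mathbb X$ leaves $\mathbb X$ within $k$ steps. We observe $D^M=(d^{(1)},\dots,d^{(M)})\sim\mathrm P^M$, with empirical law $\widehat{\mathrm P}$.

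**Assumption 1.** The template is $h(a,x)=a^\top g(x)$ with $\|a\|\le U$. The map $g$ is continuous, has at most $m$ components, and satisfies $\|g\|\le R$ on $\widehat{\mathbb X}$. The number $B\ge1$ satisfies $UR\le B$.

This is Assumption 3 of [1], except that we require continuity of $g$ and bound it on all of $\widehat{\mathbb X}$.

**Sample-average SBFs.** Given a margin $\tau\ge0$, a pair $(a,\lambda)$ with $\|a\|\le U$ and $\lambda\in[0,1]$ is *feasible* if it satisfies the constraints of [1]:
$$\begin{cases}
h(a,x)\ge0, & x\in\mathbb X,\\
h(a,x)\ge1, & x\in\overline{\widehat{\mathbb X}\setminus\mathbb X},\\
\frac1M\sum_{j=1}^M h(a,f(x,d^{(j)}))-h(a,x)\le\lambda-\tau, & x\in\mathbb X.
\end{cases} \tag{2}$$
Such a pair claims the bound
$$r_k(x)\le h(a,x)+k\lambda. \tag{3}$$

**Definition 1 (Valid margin).** Fix $k,M,m,B$ and $\delta$. A margin $\tau$ is *valid* if, for every system (1), every template satisfying Assumption 1 and every $x\in\mathbb X$,
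$$\mathrm P^M\big[\text{every feasible pair satisfies (3)}\big]\ge1-\delta.$$
It is *state-uniformly valid* if the quantifier over $x$ can be moved inside the probability.

A feasible pair whose claim is nontrivial has $\lambda\ge\tau$ (Appendix A.1). So $k\tau$ is the accuracy lost to sampling.

**Problem 1 (Sample size).** Given an accuracy $\eta$, find the least $M$, denoted $M^*$, for which the margin $\eta/k$ is valid.

## 3 Sample Sizes for PAC Finite-Time Safety Certification

Throughout, $\delta\in(0,1/2]$, $\ell=\ln(1/\delta)$ and $L=m\ln(7BM)$.

### 3.1 Sufficient Margins

**Theorem 1 (State-pointwise PAC finite-time safety).** Under Assumption 1, a margin is valid whenever
$$\tau\ \ge\ 3\sqrt{\frac{\ell}{kM}}+3\min\left\{\frac kM,\ \Big(\frac BM\Big)^{2/3},\ \frac{\sqrt L}{M},\ \Big(\frac{B^2L}{kM^3}\Big)^{1/4}\right\}. \tag{4}$$
In particular, for $\eta\in(0,1)$, the margin $\eta/k$ is valid if
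$$M\ge\max\big\{36k\ell/\eta^2,\ (6/\eta)^{3/2}\,\Gamma(k,L,B)\big\}. \tag{5}$$

The proof is in Appendices A.1 and A.2. The exponent $2/3$ arises as follows. A system driven by $\widehat{\mathrm P}$ differs from the true one because it can draw the same sample twice. Within $b$ steps this has probability at most about $b^2/M$. After each block of $b$ steps we switch to a fresh copy of the data and of its certificate. The block reveals little about the old certificate, so the switch costs only about $B\sqrt{b/M}$. The loss per step is therefore $b/M+B/\sqrt{bM}$, which is smallest near $b=(B^2M)^{1/3}$.

The theorem bounds the risk directly. It does not assert that $h$ is an SBF for the true distribution.

### 3.2 Lower Bounds

**Theorem 2 (False certificates).** For every $\eta\in(0,1/4]$ there is $c>0$ with the following property. Let $B\ge4$ and $M\le c\,\Gamma(k,m,B)$. Then there exist a polynomial system of degree at most 3 with polytopes $\mathbb X$ and $\mathbb D$, a template of degree at most 2 satisfying Assumption 1, and a state $x_0$ such that:

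1. $r_k(x_0)\ge1-\eta$;
2. with probability at least $1-\eta$, some $a$ has $h(a,x_0)\le\eta$ and makes $(a,\lambda=\tau)$ feasible for every $\tau\in[0,1]$.

**Corollary 1 (Sample size).** Fix $\eta\in(0,1/4]$ and $\delta\in(0,1/2]$. There are $c,c'>0$ such that, for all $k,m\ge1$ and $B\ge4$,
$$c\,\Gamma(k,m,B)\le M^*\le c'\,\Gamma(k,m\ln(Bk),B).$$

Each of the four terms is the minimum in some range.

| Range | $\Gamma(k,m,B)$ |
|---|---|
| $B^2\ge k$ and $m\ge k^2$ | $k^2$ |
| $B^2\le k$ and $m\ge Bk^{3/2}$ | $Bk^{3/2}$ |
| $m\le\min\{B^4,k^2\}$ | $k\sqrt m$ |
| $B^4\le m\le Bk^{3/2}$ | $k(B^2m)^{1/3}$ |

When $m$ is unrestricted, we can determine the margin itself.

**Theorem 3 (Optimal dimension-free margin).** Let $B\ge4$ and $(B^2M)^{1/3}\le k\le(M/B)^{2/3}$. The infimum $\tau^*$ of the margins that are valid for every $m$ satisfies
$$\frac1{100}\Big(\frac BM\Big)^{2/3}\le\tau^*\le3\Big(1+\frac{\sqrt\ell}{B}\Big)\Big(\frac BM\Big)^{2/3}.$$

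These three results are proved in Appendices A.4 and A.5.

**Remark 1 (Scope).** The lower bounds exhibit a feasible pair, so they also apply to any minimizer of the claimed bound $h(a,x_0)+k\lambda$. We make no claim about minimizers of other objectives. The bounds are also specific to the program (2). For instance, splitting the data into disjoint trajectories estimates $r_k(x_0)$ from $O(k\ell/\eta^2)$ samples, though it yields no barrier function.

### 3.3 Comparison with State-Uniform Guarantees

Remark 4 of [1] asks for state-uniform guarantees for nonlinear systems. These are available, but their cost is linear in $m$.

**Proposition 1.**

(a) Under Assumption 1, every $\tau\ge1/M+\sqrt{(L+\ell)/(2kM)}$ is state-uniformly valid.

(b) If $m\ge2$, $B\ge500$ and $M\le km/200$, then no $\tau\le1/(2k)$ is state-uniformly valid.

Part (a) is a routine use of the method of [8]. Part (b) shows that the dimension-free Theorem 3 of [1] has no state-uniform version, even for $k=1$. The proof is in Appendix A.6.

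## 4 Examples

In Examples 1 and 2, $\mathbb D=\{d\in\mathbb R^N:d\ge0,\ \mathbf 1^\top d\le1\}$. With probability $p$ the disturbance is $e_i$ for a uniformly random *symbol* $i\in\{1,\dots,N\}$. Otherwise it is $0$. We write $J$ for the number of nonzero samples and $S$ for the set of observed symbols. Primes denote next states.

**Example 1 (A collision tester with fading memory).** Let $1\le b\le M$ be an integer and $\theta=b/(4M)$. Consider
$$\begin{cases}
y'=(1+\theta)\,y\,(1-z^\top d),\\
z_i'=(1-\mathbf 1^\top d/b)(1-d_i)\,z_i+d_i,\qquad i=1,\dots,N.
\end{cases}$$
Put $\mathcal Z=\{z\in[0,1]^N:\mathbf 1^\top z\le b\}$. This set is invariant, since $0\le z_i'\le1$ and $\mathbf 1^\top z'\le(1-\mathbf 1^\top d/b)b+\mathbf 1^\top d=b$. Take
$$\mathbb X=[0,1]\times\mathcal Z,\qquad \widehat{\mathbb X}=[0,5/4]\times\mathcal Z,\qquad g(y,z)=(y,\ yz/\sqrt b).$$
The template has $N+1$ features. Since $\|z\|^2\le b$, we may take $R=5\sqrt2/4$ and $U=B/R$.

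The vector $z$ remembers roughly the last $b$ symbols. The coordinate $y$ grows towards the unsafe set and is pushed back only when a remembered symbol recurs. Recurrences are rare under $\mathrm P$ when $N$ is large, but they are much more frequent under $\widehat{\mathrm P}$.

**Lemma 1.** In Example 1 the following hold.

(a) Suppose $B\ge4$, $b^2\le J$ and $b^3\le B^2J/2$. Put $\kappa=b^2/(2J)$. Then
$$h(y,z)=y\Big(1+\kappa-\frac\kappa b\sum_{i\in S}z_i\Big)$$
belongs to the template and is feasible with $\lambda=\tau$, for every $\tau\in[0,1]$.

(b) Let $y_0\in[0,1]$. If $y_0(1+\theta)^k\ge2$, then $r_k(y_0,0)\ge1-2kpb/N$. If $y_0(1+\theta)^k>1$, then $r_k(y_0,0)\ge1-k^2/N$.

The proof is in Appendix A.3.

**Example 2 (A state that lists the unseen symbols).** On $\mathbb X=[0,1]^{N+2}$, consider
$$y'=y+2w\,z^\top d,\qquad w'=w(1-\mathbf 1^\top d),\qquad z'=z.$$
Take $\widehat{\mathbb X}=[0,3]\times[0,1]^{N+1}$, $g=(y,\ wz/\sqrt N)$, $R=\sqrt{10}$ and $U=B/R$. Start from $(0,1,z)$ with $z$ the indicator of a set of symbols. The system then fails exactly when its first nonzero disturbance belongs to that set. If the set consists of the unseen symbols, the empirical system never fails. This is the example behind Proposition 1(b).

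**Example 3 (Sizes).** Take $m=66$, the number of monomials of degree at most 10 in two variables. Let $B=30$, $k=1000$, $\delta=10^{-3}$ and $\eta=0.1$. Making the margin of [1] as small as $\eta/k$ requires $M\ge3.6\times10^{11}$. With $M=10^7$, the third entry of the minimum in (4) already gives a valid margin with $k\tau<0.091$.

## 5 Conclusion

For linear templates, $B\ge4$, and fixed accuracy and confidence, we determined the state-pointwise sample size of the sample-average SBF program. The bounds match up to constants in the two dimension-free terms and up to a logarithmic factor in the other two. We have not settled whether that logarithm is necessary, or whether the dependence on $\eta$ in those two terms is optimal. It also remains open whether the lower bounds can be attained by polynomial systems of fixed state dimension.

## References

[1] T. Wu, D. Wagner, C.-H. L. Ong and B. Xue. PAC finite-time safety guarantees for stochastic systems with unknown disturbance distributions. arXiv:2603.01918, 2026.

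[2] H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[3] A. Salamati, A. Lavaei, S. Soudjani and M. Zamani. Data-driven verification and synthesis of stochastic systems via barrier certificates. *Automatica*, 2024.

[4] F. B. Mathiesen et al. Inner approximations of stochastic programs for data-driven stochastic barrier function design. *IEEE CDC*, 2023.

[5] F. B. Mathiesen et al. A data-driven approach for safety quantification of non-linear stochastic systems with unknown additive noise distribution. arXiv:2410.06662, 2024.

[6] T. Wu, C.-H. L. Ong and B. Xue. PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions. arXiv:2611.28676, 2026.

[7] D. Freedman. A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* 72, 1977.

[8] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

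[9] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[10] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

[11] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[12] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.

[13] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.

[14] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

[15] V. Feldman, S. Kale, M. Majid and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

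[16] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

## Appendix A: Proofs in the Paper

### A.1 Preparations and a restart lemma

Let $\mathcal A$ be the set of $a$ that satisfy $\|a\|\le U$ and the first two constraints in (2). It does not depend on the data. For $a\in\mathcal A$ and a law $Q$ on $\mathbb D$, put
$$\nu(a,Q)=\max\Big\{0,\ \max_{x\in\mathbb X}\big(\mathrm E_{d\sim Q}\,h(a,f(x,d))-h(a,x)\big)\Big\}.$$
This function is convex in $Q$ and $2R$-Lipschitz in $a$.

Suppose a feasible pair has $h(a,x)<1$ at some $x\in\mathbb X$. Then a minimizer of $h(a,\cdot)$ on $\mathbb X$ is also a minimizer on $\widehat{\mathbb X}$, so the empirical drift there is nonnegative. Hence
$$\lambda\ge\tau+\nu(a,\widehat{\mathrm P}). \tag{6}$$
In particular, (6) holds for every feasible pair that violates (3).

Let $\Phi(x,Y_{1:t})$ be the state reached from $x$ under disturbances $Y_1,\dots,Y_t$, when the system is stopped on leaving $\mathbb X$. Induction on $t$ gives, for $a\in\mathcal A$ and $x\in\widehat{\mathbb X}$,
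$$\mathrm E_{Y\sim Q^t}\,h(a,\Phi(x,Y))\le h(a,x)+t\,\nu(a,Q). \tag{7}$$

For a random vector $Y\in\mathbb D^b$ and a random variable $T$, write
$$K(Y\mid T)=\mathrm E\,\mathrm{KL}\big(\mathrm{law}(Y\mid T)\,\big\|\,\mathrm P^b\big)=I(Y;T)+\mathrm{KL}\big(\mathrm{law}(Y)\,\big\|\,\mathrm P^b\big).$$

We use the I-MMSE identity [11] in the following form. Let $C$ be a bounded random vector, let $G$ be an independent standard Gaussian vector, and put $W_s=\sqrt s\,C+G$. Then
$$I(W_s;C)=\frac12\int_0^s\mathrm E\big\|C-\mathrm E[C\mid W_u]\big\|^2\,du. \tag{8}$$

**Lemma 2 (Restart).** Let $1\le b\le k$, $q=\lceil k/b\rceil$, $\alpha\ge0$ and $\beta,\varepsilon>0$. Let $(C,Y)$ be a random pair in $\mathcal A\times\mathbb D^b$, and let $V\ge0$ be a function of $C$. Define $W_s$ as above, with $G$ independent of $(C,Y)$. Suppose that:

(i) $(1-\alpha)\,\mathrm E[h(C,\Phi(x,Y_{1:t}))\mid C]\le h(C,x)+tV$ for all $x\in\widehat{\mathbb X}$ and $t\le b$;

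(ii) $K(Y\mid W_s)\le\beta I(W_s;C)+\varepsilon$ for all $s\ge0$.

Then, for every $x_0\in\mathbb X$,
$$r_k(x_0)\le\mathrm E[h(C,x_0)+kV]+q\alpha+(q-1)B\sqrt{2\beta}+\sqrt{q\varepsilon}.$$

*Proof.* We may assume $\alpha<1$.

**Step 1: choosing the side channel.** By (8), $I(W_s;C)\le sU^2/2$. Put $s_0=2\varepsilon/(\beta U^2)$. Then (ii) gives $K(Y\mid W_s)\le2\varepsilon$ for all $s\le s_0$.

Let $v_s=\mathrm E[C\mid W_s,Y]-\mathrm E[C\mid W_s]$. Apply (8) once unconditionally and once conditionally on $Y$, and subtract. By orthogonality of conditional expectations,
$$\frac12\int_0^{s_0}\mathrm E\|v_s\|^2\,ds=I(W_{s_0};C)-I(W_{s_0};C\mid Y)=I(W_{s_0};Y)\le2\varepsilon.$$
The second equality holds because $W_{s_0}$ and $Y$ are independent given $C$. Hence some $s\le s_0$ satisfies $\mathrm E\|v_s\|^2\le4\varepsilon/s_0=2\beta U^2$. Fix this $s$ and write $W=W_s$.

**Step 2: restarting.** Draw $W$ once. Given $W$, draw $(C_j,Y^j)$ for $j=1,\dots,q$ independently from the conditional law of $(C,Y)$. Drive the stopped system from $x_0$ with the first $k$ entries of $Y^1,\dots,Y^q$. Let $b_j$ be the number of entries used from block $j$, and let $x_j$ be the state after that block.

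Given $W$, the earlier blocks and $C_j$, the block $Y^j$ has the law of $Y$ given $C=C_j$. So (i) yields
$$(1-\alpha)\,\mathrm Eh(C_j,x_j)\le\mathrm Eh(C_j,x_{j-1})+b_j\,\mathrm EV.$$
Now condition on $W$ and $Y^1,\dots,Y^j$, which determine $x_j$. The conditional mean of $C_{j+1}$ is $\mathrm E[C\mid W]$, and that of $C_j$ is $\mathrm E[C\mid W,Y=Y^j]$. Since $h$ is linear in its parameter, for $j<q$,
$$\mathrm Eh(C_{j+1},x_j)-\mathrm Eh(C_j,x_j)\le R\,\mathrm E\|v_s\|\le B\sqrt{2\beta}.$$
Let $\tilde r$ be the probability that $x_q\notin\mathbb X$. Then $\tilde r\le\mathrm Eh(C_q,x_q)$, and iterating the two inequalities gives
$$(1-\alpha)^q\,\tilde r\le\mathrm E[h(C,x_0)+kV]+(q-1)B\sqrt{2\beta}.$$
Moreover, $\tilde r\le(1-\alpha)^q\tilde r+q\alpha$.

**Step 3: returning to the true system.** The blocks are independent given $W$. By convexity, their joint law has relative entropy at most $qK(Y\mid W)\le2q\varepsilon$ with respect to $\mathrm P^{qb}$. Pinsker's inequality gives $r_k(x_0)\le\tilde r+\sqrt{q\varepsilon}$. ∎

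### A.2 The proof of Theorem 1

Fix $x_0\in\mathbb X$. By (6), a violation of (3) at $x_0$ implies the event
$$\mathcal E=\big\{\exists a\in\mathcal A:\ h(a,x_0)+k\nu(a,\widehat{\mathrm P})+k\tau<r_k(x_0)\big\}.$$
Suppose $\mathrm P^M[\mathcal E]>\delta$. We will contradict (4).

The inequality defining $\mathcal E$ is strict and its left side is continuous in $a$. So on $\mathcal E$ we can let $A$ be the first witness in a fixed countable dense subset of $\mathcal A$. It is a measurable symmetric function of $D^M$.

From now on, $D^M$ has the law $\mathrm P^M$ conditioned on $\mathcal E$. This law is exchangeable and has relative entropy at most $\ell$ with respect to $\mathrm P^M$. Also,
$$\mathrm E\big[h(A,x_0)+k\nu(A,\widehat{\mathrm P})\big]+k\tau<r_k(x_0). \tag{9}$$
In particular $k\tau<1$, so (4) forces $k<M$.

**Step 1: an information inequality.** Let $C$ be a symmetric function of $D^M$, and let $T$ be independent of $D^M$ given $C$. Then $D^M$ is exchangeable given $T$. By exchangeability and convexity, the chain-rule terms $K(d^{(j)}\mid T,d^{(1)},\dots,d^{(j-1)})$ are nondecreasing in $j$. Their sum is $K(D^M\mid T)\le I(T;C)+\ell$. Thus, for $b\le M$,
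$$K(d^{(1)},\dots,d^{(b)}\mid T)\le\frac bM\big(I(T;C)+\ell\big). \tag{10}$$

Below, $b\le k$, and we use $q\le2k/b$. We also use that the term $(q-1)B\sqrt{2b/M}$ is at most
$$\omega(b)=\begin{cases}\sqrt2\,Bk/\sqrt{bM},& b<k,\\ 0,& b=k.\end{cases}$$

**Step 2: the dimension-free terms.** Apply Lemma 2 with
$$C=A,\qquad Y=(d^{(1)},\dots,d^{(b)}),\qquad V=\mathrm E[\nu(A,\widehat{\mathrm P})\mid A].$$
By (10), condition (ii) holds with $\beta=b/M$ and $\varepsilon=b\ell/M$.

For (i), put $\alpha=b(b-1)/(2M)$. For $t\le b$, a list of $t$ independent uniform indices in $\{1,\dots,M\}$ has distinct entries with probability at least $1-\alpha$. Since $h\ge0$, inequality (7) with $Q=\widehat{\mathrm P}$ gives
$$(1-\alpha)\operatorname*{avg}_{i_1,\dots,i_t\text{ distinct}}h\big(A,\Phi(x,d^{(i_1)},\dots,d^{(i_t)})\big)\le h(A,x)+t\nu(A,\widehat{\mathrm P}).$$
Given $A$, each of these tuples has the law of $Y_{1:t}$. Taking conditional expectations proves (i).

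Lemma 2 and (9) now give
$$k\tau<\sqrt{2k\ell/M}+k(b-1)/M+\omega(b).$$
For $b=k$, the last two terms sum to at most $k^2/M$. For $b=\min\{k,\lceil(B^2M)^{1/3}\rceil\}$, they sum to at most $(1+\sqrt2)\,k(B/M)^{2/3}$.

**Step 3: the terms containing $m$.** Let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathcal A$, where $\rho=U/(3BM)$. Comparing volumes gives $|\mathcal N|\le(1+6BM)^m\le e^L$.

Let $C$ be the point of $\mathcal N$ nearest to $A$, with ties broken by a fixed rule. Put $Q_C=\mathrm E[\widehat{\mathrm P}\mid C]$. By exchangeability, $Q_C$ is the law of $d^{(1)}$ given $C$. Given $D^M$, draw $Y_1,\dots,Y_b$ independently from $Q_C$.

By (7), condition (i) holds with $\alpha=0$ and $V=\nu(C,Q_C)$. The convexity and Lipschitz properties of $\nu$, together with $(2k+1)R\rho\le k/M$, give
$$\mathrm E[h(C,x_0)+kV]\le\mathrm E\big[h(A,x_0)+k\nu(A,\widehat{\mathrm P})\big]+k/M.$$

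To verify (ii), we use (10) twice. First, taking $T=C$ gives
$$I(Y_1;C)=I(d^{(1)};C)\le(L+\ell)/M.$$
Next let $T_j=(W_s,Y_1,\dots,Y_{j-1})$, with the Gaussian noise independent of everything else. The components of $T_j$ are independent given $C$, so
$$I(T_j;C)\le I(W_s;C)+(j-1)(L+\ell)/M.$$
The pairs $(T_j,Y_j)$ and $(T_j,d^{(1)})$ have the same law. The chain rule and (10) therefore give
$$K(Y\mid W_s)=\sum_{j=1}^bK(d^{(1)}\mid T_j)\le\frac bM\big(I(W_s;C)+\ell\big)+\frac{b(b-1)(L+\ell)}{2M^2}.$$
As $b\le M$, condition (ii) holds with
$$\beta=\frac bM,\qquad\varepsilon=\frac{3b\ell}{2M}+\frac{b(b-1)L}{2M^2}.$$

Lemma 2 and (9) give
$$k\tau<\frac kM+\sqrt{\frac{3k\ell}M}+\frac{\sqrt{k(b-1)L}}M+\omega(b).$$
Since $k<M$ and $\ell\ge\ln2$, the first two terms sum to at most $3\sqrt{k\ell/M}$. For $b=k$, the last two sum to at most $k\sqrt L/M$. For $b=\min\{k,\lceil B\sqrt{kM/L}\rceil\}$, they sum to at most $(1+\sqrt2)(B^2L)^{1/4}(k/M)^{3/4}$.

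The four bounds of Steps 2 and 3 together contradict (4). Finally, (5) makes each of the two summands in (4) at most $\eta/(2k)$. ∎

### A.3 The proof of Lemma 1

(a) The parameter is $a=(1+\kappa,\ -\kappa b^{-1/2}\mathbf 1_S)$, where $\mathbf 1_S$ is the indicator vector of $S$. Since $\kappa\le1/2$ and $|S|\le J$,
$$\|a\|^2R^2\le\frac{25}8\Big(\frac94+\frac{b^3}{4J}\Big)\le\frac{225}{32}+\frac{25}{64}B^2\le B^2.$$

Put $\sigma=b^{-1}\sum_{i\in S}z_i\in[0,1]$ and $H=1+\kappa(1-\sigma)\in[1,3/2]$. Then $h=yH\ge y$, which gives the first two constraints in (2).

If $d=0$, the next value of $h$ is $(1+\theta)yH$. If $d=e_i$ with $i\in S$, it is $(1+\theta)y(1-z_i)H'$, and
$$\sigma'=\Big(1-\frac1b\Big)\sigma+\frac1b\Big(1-\Big(1-\frac1b\Big)z_i\Big)\ge\sigma+\frac{1-\sigma-z_i}b.$$
Using $H'\ge1$ and $\kappa/b\le1/2$, we get
$$(1-z_i)H'\le H'-z_i\le H-\frac\kappa b(1-\sigma)-\frac{z_i}2.$$
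There are $J$ nonzero samples, and every $i\in S$ occurs at least once. So the sample average of the next value of $h$ is at most
$$(1+\theta)\,y\Big(H-\frac{J\kappa}{Mb}(1-\sigma)-\frac{b\sigma}{2M}\Big)=(1+\theta)\,y\,(H-2\theta)\le yH.$$
The equality uses $J\kappa/b=b/2$, and the last inequality uses $H\le2$. This is the third constraint with $\lambda=\tau$.

(b) We have
$$y(k)=y_0(1+\theta)^k\prod_{t<k}\big(1-z(t)^\top d(t)\big),\qquad \mathrm E[z(t)^\top d(t)]\le pb/N.$$
By Markov's inequality, $\sum_{t<k}z(t)^\top d(t)<1/2$ with probability at least $1-2kpb/N$. The product then exceeds $1/2$, which proves the first claim.

With probability at least $1-k^2/N$, no symbol occurs twice in $k$ steps. Since $z(0)=0$, the product then equals $1$. This proves the second claim. ∎

### A.4 The proofs of Theorem 2 and Corollary 1

Put
$$\Lambda=\ln(4/\eta),\qquad c_0=\eta/\Lambda,\qquad c_1=8\Lambda+1/c_0,\qquad c=\eta^2/(16c_1^4),\qquad \zeta=M/k.$$

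**Case 1: $\zeta\le c_0$.** Take $x'=x+2d$ with $\mathbb X=\mathbb D=[0,1]$, $\widehat{\mathbb X}=[0,3]$, $g(x)=x$, $U=1$ and $R=3$. Let $d=1$ with probability $\eta/M$, and $d=0$ otherwise. With probability at least $1-\eta$ all samples vanish. Then $a=1$ is feasible with $\lambda=\tau$, and $h(a,0)=0$. On the other hand, $r_k(0)\ge1-e^{-\eta/\zeta}\ge1-\eta$.

**Case 2: $\zeta>c_0$.** The hypothesis says
$$\zeta\le c\min\{k,\ B\sqrt k,\ \sqrt m,\ (B^2m)^{1/3}\}.$$
Put $\bar m=\min\{m,M\}$. Since $k\zeta=M$ and $c\le1$, it follows that
$$\zeta^2\le c\bar m,\qquad\zeta^3\le cB^2\bar m. \tag{11}$$
As $c\le c_0^2/2$, this implies $m\ge2$.

Use Example 1 with
$$b=\lceil8\Lambda\zeta\rceil\le c_1\zeta,\qquad N=m-1,\qquad p=\min\{1,\ \eta N/(2kb)\}.$$
The mean of $J$ is $\mu=pM\ge\eta\bar m/(4c_1)$. By (11) and the choice of $c$,
$$b^2\le\eta\mu/4,\qquad b^3\le\eta B^2\mu/4.$$
In particular, $b\le M$ and $\mu\ge4/\eta$.

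By Chebyshev's inequality, $J\ge\mu/2$ with probability at least $1-4/\mu\ge1-\eta$. On this event Lemma 1(a) applies. At $x_0=(\eta/2,0)$ it gives $h(a,x_0)=(1+\kappa)\eta/2\le\eta$.

Finally, $(1+\theta)^k\ge e^{k\theta/2}\ge e^\Lambda=4/\eta$. So Lemma 1(b) gives $r_k(x_0)\ge1-2kpb/N\ge1-\eta$. This proves Theorem 2.

**Corollary 1.** Let $M\le c\,\Gamma(k,m,B)$ and $\tau=\eta/k$. By Theorem 2, with probability at least $3/4$ a feasible pair claims risk at most $2\eta\le1/2$, while the true risk is at least $3/4$. So this margin is not valid, which gives the lower bound.

For the upper bound, put
$$c_2=\max\{36\ell/\eta^2,(6/\eta)^{3/2}\},\qquad L_0=m\ln(14c_2Bk^2),\qquad M=\lceil c_2\Gamma(k,L_0,B)\rceil.$$
Since $k\le\Gamma(k,L_0,B)\le k^2$, we have $c_2k\le M\le2c_2k^2$. Hence $L\le L_0$ and (5) holds. It remains to note that $L_0=O(m\ln(Bk))$, with a constant depending only on $\eta$ and $\delta$. ∎

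### A.5 The proof of Theorem 3

Put $b_0=(B^2M)^{1/3}$. Since $k\ge b_0$,
$$\sqrt{\ell/(kM)}\le(\sqrt\ell/B)(B/M)^{2/3}.$$
So the upper bound follows from (4).

For the lower bound, the assumed range of $k$ forces $B^4\le M$. Hence $16\le b_0\le\sqrt M$. Use Example 1 with $p=1$ and $b=\lfloor b_0/8\rfloor\ge b_0/16$. Then $J=M$, and Lemma 1(a) applies to every sample. Moreover,
$$\kappa=2b\theta\le\frac{k\theta}4,\qquad k\theta\le\frac1{32},\qquad\theta\ge\frac1{64}\Big(\frac BM\Big)^{2/3}.$$

Take $y_0=1/(1+k\theta)$, so that $y_0(1+\theta)^k>1$. By Lemma 1, any margin $\tau\le1$ that is valid for every $m$ satisfies
$$1-\frac{k^2}N\le\frac{1+k\theta/4}{1+k\theta}+k\tau\qquad\text{for every }N.$$
Letting $N\to\infty$ gives
$$\tau\ge\frac{3\theta}{4(1+k\theta)}\ge\frac23\theta\ge\frac1{96}\Big(\frac BM\Big)^{2/3}.\qquad∎$$

### A.6 The proof of Proposition 1

(a) Use the net $\mathcal N$ from Appendix A.2, and put
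$$F(a)=\sup_{x\in\mathbb X}\big(r_k(x)-h(a,x)\big),\qquad \Delta=\sqrt{k(L+\ell)/(2M)}.$$
By (6) and rounding, a violation of (3) at any state implies that one of the events
$$\mathcal E_a=\big\{k\nu(a,\widehat{\mathrm P})+\Delta<F(a)\big\},\qquad a\in\mathcal N,$$
occurs.

Suppose $\mathrm P^M[\mathcal E_a]>\delta e^{-L}$, and let $Q=\mathrm E[\widehat{\mathrm P}\mid\mathcal E_a]$. The argument for (10) gives $\mathrm{KL}(Q\|\mathrm P)\le(L+\ell)/M$. Convexity gives $k\nu(a,Q)+\Delta<F(a)$. But (7) and Pinsker's inequality for $Q^k$ and $\mathrm P^k$ give $F(a)\le k\nu(a,Q)+\Delta$, a contradiction. A union bound over $\mathcal N$ completes the proof.

(b) Use Example 2 with $p=1/k$, $\mu=M/k$ and $N=\lceil100\mu\rceil\le m-1$. Let $\xi_i$ be the number of occurrences of symbol $i$ divided by $\max\{J,1\}$. Consider
$$h=y+2w\,\xi^\top z,\qquad\text{that is,}\qquad a=(1,\ 2\sqrt N\xi).$$
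Then $h\ge y$. The empirical drift is $2w(J/M)\xi^\top z-2w(J/M)\xi^\top z=0$. So (2) holds with $\lambda=\tau$.

It remains to bound $\|a\|$. Given $J\ge1$, the mean of $\|\xi\|^2$ is at most $1/J+1/N$. Also,
$$\mathrm E[J^{-1};J\ge1]\le2\,\mathrm E[(J+1)^{-1}]\le2/\mu.$$
If $\mu\ge1/100$, then $N\le200\mu$, so $\mathrm E[N\|\xi\|^2]\le401$. Otherwise $N=1$, and the same bound is trivial.

By two applications of Markov's inequality, with probability at least $0.8$ both $N\|\xi\|^2\le4010$ and $J\le N/10$. On this event $\|a\|R\le500$, so $(a,\tau)$ is feasible.

Let $z$ be the indicator of the unseen symbols and $x=(0,1,z)$. Then $h(a,x)=0$, whereas
$$r_k(x)\ge\big(1-(1-1/k)^k\big)\cdot0.9>1/2\ge k\tau.$$
So (3) fails at $x$. ∎
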